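# Beyond the Audit: Publishing Abductive Explanations without Privacy Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonna, Grastien and Benn use abductive explanations to audit whether a decision reveals a sensitive feature. We ask whether the explanations themselves can be published once their private literals are erased. We work with Boolean features and binary decisions, and leakage means that an observer who knows the model and the explainer becomes certain of the sensitive literal. A model can pass the audit although every explainer for it leaks.

The problem changes sharply between one neuron and two. For linear classifiers, a single greedy rule is leak-free whenever any explainer is, even a randomized one. For conjunctions of two linear classifiers with weights written in binary, deciding whether a deterministic leak-free explainer exists is NEXP-complete, and unconditionally no deterministic polynomial-time rule succeeds whenever such an explainer exists. With randomization, the existence problem for Boolean circuits is $\Pi_3^P$-complete.

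## 1 Introduction

Institutions that automate decisions are expected both to justify them and to protect the people concerned. Abductive explanations serve the first duty well, since they list facts about an individual that suffice for the outcome, none of which can be omitted. This precision can conflict with the second duty.

Sonna, Grastien and Benn (2025) divide features into open and private ones, and ask whether an open profile and a decision reveal a sensitive literal. They show that an individual is safe exactly when there is a *Leakage-Protected Potentially Applicable Explanation* (LPPAE). This is an explanation of the same decision that agrees with the open profile and avoids the sensitive literal.

An LPPAE convinces an auditor, but it need not be true of the individual it protects. A truthful institution would instead take one of the individual's own explanations, erase the private literals, and publish the rest. This looks harmless, because the observer already knows every published literal. However, the observer also learns which open literals were *needed*, and that depends on the private profile.

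Our question is therefore: when can truthful, redacted explanations be published without leakage, and how should they be chosen? Sections 3 and 4 set up the problem, and we make three contributions.

1. We show that passing the audit is not sufficient. Deciding whether a circuit admits a randomized leak-free explainer is $\Pi_3^P$-complete (Section 4).
2. For linear classifiers, we give a deterministic greedy rule that is leak-free whenever any explainer is. Deciding whether this happens is $\Pi_2^P$-complete for binary-encoded weights, and takes pseudo-polynomial time (Section 5).
3. For conjunctions of two linear classifiers with binary-encoded weights, we prove that the deterministic problem is NEXP-complete. No polynomial-time analogue of the greedy rule exists (Section 6).

## 2 Background

Abductive explanations are prime implicants of the decision (Shih, Choi and Darwiche 2018). They are usually computed by deleting literals one at a time (Ignatiev, Narodytska and Marques-Silva 2019). For linear classifiers, sorting the weights gives a smallest explanation (Marques-Silva et al. 2020). Our rule combines these two known ideas. Its order of deletion and its privacy guarantee are what we add.

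The closest complexity results lie in the polynomial hierarchy. Finding small explanations of neural networks (Barceló et al. 2020), finding small explanations that survive later disclosures (Li 2026), and detecting leakage from decisions (Sonna, Grastien and Benn 2025) all have $\Sigma_2^P$-complete decision versions. Non-interference for ReLU networks is coNP-complete (Wurm 2026). None of these problems requires coordinating the explanations of different individuals.

Explanations are known to expose training data (Shokri, Strobel and Zick 2021), and Finkbeiner, Frenkel and Siber (2025) verify explainability and privacy requirements together for a given system. Our leak is closer to the *minimality attack* on anonymized tables (Wong et al. 2007). The model of an adversary who knows the disclosure algorithm also comes from data publishing (Zhang, Jajodia and Brodsky 2007; Xiao, Tao and Koudas 2010). To our knowledge, the choice of abductive explanations against such an adversary has not been studied.

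## 3 Preliminaries

### 3.1 Notation

- The Boolean features are partitioned into open features $V_O$ and private features $V_P$. Every assignment $x$ is an *individual*, viewed as a set of literals. The open part of a set $S$ of literals is $S_O$.
- The decision function $\Delta$ *accepts* $x$ if $\Delta(x)=1$ and *rejects* $x$ if $\Delta(x)=0$.
- An individual is *sensitive* if it contains the sensitive literal, which we take to be the positive literal of a feature $s\in V_P$. Its *twin* is obtained by flipping $s$.
- A *shield* of $x$ is a non-sensitive individual with the same open profile and decision. The model *passes the audit* if every sensitive individual has a shield.
- A set $XP\subseteq x$ is *valid* if every individual containing it receives the decision $\Delta(x)$. An *explanation* of $x$ is a subset-minimal valid set.
- For weights $w$, we write $w(A)=\sum_{v\in A}w(v)$. For nonnegative $w$, $\mathrm{Min}_w(t)$ is the family of subset-minimal sets of weight at least $t$.
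- A *linear classifier*, or *neuron*, accepts when $\sum_v w(v)x_v\ge t$. All numbers are integers written in binary.

### 3.2 Access Levels

The observer knows $\Delta$ and the procedure that selects explanations, but not its random choices. For one individual, the observer sees the open profile, the decision, and the open part of the selected explanation.

### 3.3 Encoding Circuits by Weights

Two of our reductions use the classical packing of equations into digits (Karp 1972), in the following form.

**Lemma 1.** *Suppose a circuit accepts or rejects each input $\omega$ and outputs nonnegative integers $\phi_1(\omega),\phi_2(\omega)$. In polynomial time one can construct a set $U$ of $2k$ features with $k\ge2$, positive weights $u$, nonnegative weights $\hat\phi_1,\hat\phi_2$, and an integer $\tau$ such that:*

- *the subsets of $u$-weight $\tau$ are in bijection with the accepted inputs;*
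- *the subset $U_\omega$ corresponding to $\omega$ is computable in polynomial time, has size $k$, and satisfies $\hat\phi_i(U_\omega)=\phi_i(\omega)$.*

**Proof.** Use NAND gates, with a Boolean variable for each wire. A gate with inputs $p,q$ and output $r$ is correct iff $p+q+2r+e=3$ for a Boolean $e$, which is then unique. Give each gate its own $e$, and require the acceptance wire to equal 1. For each of these $k$ variables $v$, add a variable $\bar v$ and the equation $v+\bar v=1$.

Every left side lies between 0 and 5. Multiplying the equations by distinct powers of 6 and adding them therefore gives one equivalent equation $u(A)=\tau$. The weights $\hat\phi_i$ read the output wires in binary. ∎

## 4 Privacy Leakage from Published Explanations

### 4.1 Running Examples

**Example 1.** In the tutoring example of Sonna, Grastien and Benn, $\Delta=(D\wedge(E\vee H))\vee S$. The features $E,D$ are open and $S$ is sensitive. The audit declares *Tete* $=\neg E\wedge D\wedge S\wedge\neg H$ safe, with the unique shield *Tutu* $=\neg E\wedge D\wedge\neg S\wedge H$. Their only explanations are $\{S\}$ and $\{D,H\}$, which become $\emptyset$ and $\{D\}$ after redaction. Publishing the empty set exposes Tete.

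The same can happen when the whole model passes the audit. Take $\Delta=H\vee(D\wedge S)$ with only $D$ open. The individual $D\wedge S\wedge\neg H$ must publish $\{D\}$, while its shield must publish $\emptyset$.

**Example 2.** Let $v_1,v_2$ be the open features of
$$\Delta=(s\wedge z_1\wedge v_1)\vee(s\wedge z_2\wedge v_2)\vee\big(z_1\wedge z_2\wedge(v_1\vee v_2)\big).$$
When $v_1$ and $v_2$ are true, one sensitive individual must publish $\{v_1\}$ and another must publish $\{v_2\}$. Their only shield can publish either set. It protects both of them only if it chooses at random.

### 4.2 Formal Definition

**Definition 1 (Explainer).** A *message* of $x$ is the open part of an explanation of $x$. An *explainer* assigns to each individual a probability distribution on its explanations, and publishes the resulting message. It is *deterministic* if all these distributions are point masses.

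**Definition 2 (Leak-free explainer).** An explainer is *leak-free* if, whenever a sensitive individual publishes a message with positive probability, so does one of its shields.

Definition 2 is the original audit criterion with the message added to the observer's view. Redaction is necessary here. If $\Delta$ depends on $s$, some sensitive individual has a different decision from its twin, and all its explanations contain $s$.

**Lemma 2.** *A leak-free explainer exists iff every sensitive individual shares a message with one of its shields.*

**Proof.** Necessity is immediate. For sufficiency, give each sensitive individual a shared message, and let each non-sensitive individual choose uniformly among its explanations. ∎

A deterministic explainer faces the further constraint that each shield publishes only one message.

**Definition 3 (Servable profile).** An individual is *critical* if it is sensitive and accepted while its twin is rejected. Fix an open profile, and let each accepted non-sensitive individual with this profile select one of its messages. A selected message *serves* every critical individual of the profile that also has this message. The profile is *servable* if some selection serves all its critical individuals.

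**Lemma 3.** *Let $\Delta$ be nondecreasing in $s$. Every non-critical sensitive individual shares an explanation with its twin. A deterministic leak-free explainer exists iff every open profile is servable.*

**Proof.** By monotonicity, no explanation of an acceptance contains $\neg s$, and no explanation of a rejection contains $s$. Let $x$ be sensitive and non-critical, so that its twin has the same decision. If both are accepted, every explanation of the twin explains $x$. If both are rejected, every explanation of $x$ explains the twin.

Servability is clearly necessary. Conversely, give accepted non-sensitive individuals explanations with their selected messages, and give critical individuals matching ones. The other accepted sensitive individuals copy their twins. Each rejected sensitive individual receives any explanation, and its twin copies it. The remaining choices are arbitrary. ∎

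### 4.3 Computational Complexity with Randomization

**Theorem 1.** *Deciding whether a Boolean circuit admits a leak-free explainer is $\Pi_3^P$-complete.*

**Proof.** Validity is in coNP, and minimality of a valid set is certified by one counterexample per literal. The condition of Lemma 2 therefore has quantifier pattern $\forall\exists\forall$.

For hardness, consider $\forall y\,\exists y'\,\forall y''\,\varphi$ with $y'$ nonempty. The open features are $y''$, a feature $q$, and a set $R$ with a pair of features for each variable of $y'$, one per truth value. Define three conditions:

- $C$: every pair has a true feature.
- $F$: all features in $R$ are true.
- $G_y$: $C$ holds, and either some pair is entirely true, or $R$ encodes an assignment $y'$ with $\varphi(y,y',y'')$.

The private features are $s$, $y$, two bits encoding a role, and a parity bit. If the private features other than $s$ have odd parity, $\Delta$ rejects. Otherwise, the four roles accept under the respective conditions
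$$s\wedge G_y\wedge(q\vee\neg F),\qquad G_y\wedge\neg F,\qquad q\wedge C,\qquad \text{false}.$$
Parity forces every explanation of an acceptance to fix all private features other than $s$. Messages are therefore prime implicants of the role's condition on the open features. By Lemmas 2 and 3, only accepted individuals of role 1 need checking.

If $F$ is false for such an individual, it has a message that does not mention $q$. A term not mentioning $q$ implies $G_y\wedge(q\vee\neg F)$ iff it implies $G_y\wedge\neg F$. The message is thus shared with a shield of role 2.

If $F$ is true, then so is $q$, and such an individual exists for every $y$. Its shields have role 3. Their messages consist of $q$ and the positive literals encoding some $y'$. Such a term implies $G_y\wedge(q\vee\neg F)$ iff $\forall y''\,\varphi(y,y',y'')$. It is then prime, since deleting $q$ allows $F\wedge\neg q$ and deleting another literal allows $\neg C$. Hence a shared message exists iff $\exists y'\,\forall y''\,\varphi$. ∎

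## 5 Leak-Free Explanations for One Neuron

### 5.1 An Optimal Rule

For linear classifiers, neither randomization nor coordination between individuals is needed.

> **Algorithm 1: Open-First Deletion**
> **Input:** a linear classifier and an individual $x$.
> 1. Order the features independently of $x$: first $s$, then the open features by nondecreasing $|w|$, then the other private features.
> 2. Set $XP\gets x$.
> 3. For each feature in this order, delete its literal from $XP$ if the result is valid.
> 4. Return $XP$.

Supersets of valid sets are valid, so the output is an explanation. Each validity test compares a worst-case score with the threshold. After sorting, the algorithm uses a linear number of arithmetic operations.

**Theorem 2.** *For a linear classifier, the following are equivalent.*

1. *Algorithm 1 is leak-free.*
2. *Some explainer, possibly randomized, is leak-free.*
3. *Every explanation containing the sensitive literal has the same open part as some explanation of the same decision that does not contain it.*

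Condition 3 strengthens the LPPAE criterion. The audit needs a substitute explanation that is compatible with the open profile, whereas publication needs one with exactly the same open part.

**Proof.** When considering one decision, we may exchange the two decisions and negate features so that this decision is acceptance and all weights are nonnegative. This preserves the order in Algorithm 1. The explanations of the decision are then the sets in $\mathrm{Min}_w(t)$, read as positive literals. If one of them contains the sensitive literal, that literal is still positive.

(1 ⇒ 2) This is immediate.

(2 ⇒ 3) Let $XP\in\mathrm{Min}_w(t)$ contain the sensitive literal. The individual whose true features are exactly $XP$ has no other explanation. By Lemma 2, one of its shields has an explanation with open part $XP_O$.

(3 ⇒ 1) Let $x$ be sensitive. If its twin has the same decision, the literal of $s$ is deleted in both runs. The runs then coincide, so the twin publishes the same message.

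Otherwise, every valid subset of $x$ contains the sensitive literal. Normalize as above. List the true open features of $x$ in reverse deletion order, so heaviest first, and let $A_i$ consist of the first $i$.

Consider any accepted individual with this open profile. Let $\rho$ be the weight of its positive private literals remaining after $s$ has been examined. The algorithm deletes all negative open literals. It deletes the positive ones, lightest first, until a deletion fails. All later deletions of positive open literals also fail, since they remove at least as much weight. Therefore
$$\text{the message is } A_i \text{ for the least } i \text{ with } w(A_i)+\rho\ge t. \tag{1}$$

Let $A_j$ be the message of $x$. Condition 3 gives $B\subseteq V_P\setminus\{s\}$ with $A_j\cup B\in\mathrm{Min}_w(t)$. Let $x'$ have the open profile of $x$, with exactly the private features in $B$ true. Then $x'$ is a shield of $x$, and its value of $\rho$ is $w(B)$. Since $A_j\cup B$ is minimal, the least index in (1) for $x'$ is $j$. So $x'$ also publishes $A_j$. ∎

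**Example 3.** Publishing smallest explanations does not have this guarantee. Take $3s+2v+z_1+z_2+z_3\ge3$ with only $v$ open. Condition 3 holds, because $\{s\}$ is matched by $\{z_1,z_2,z_3\}$. When $v$ is true, however, the smallest explanation of a sensitive individual is $\{s\}$, while every smallest explanation of a shield contains $v$.

### 5.2 Computational Complexity

**Theorem 3.** *Deciding the conditions of Theorem 2 is $\Pi_2^P$-complete. It can be done in time polynomial in the input length and $\sum_v|w(v)|$.*

**Proof.** We check Condition 3 for each decision after normalizing. A set $S$ lies in $\mathrm{Min}_w(t)$ iff
$$t\le w(S)<t+\min_{v\in S}w(v),$$
where the empty minimum is $\infty$. This gives membership in $\Pi_2^P$. It also shows that subsets of $V_O$ and of $V_P\setminus\{s\}$ matter only through their total and minimum weights. Dynamic programming lists the attainable pairs, and Condition 3 can be checked on these lists within the stated time.

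For hardness we use gaps in an interval of subset sums, as in Eggermont and Woeginger (2013). Consider the statement $\forall y\in[1,2^r]\ \exists y'\,\varphi(y,y')$. Call $y\in[0,2^r+1]$ *good* if it is an endpoint or has such a witness $y'$.

Apply Lemma 1 to the circuit that verifies goodness from $(y,y')$ and outputs $y$. Give the resulting private features the weights $Lu+\hat y$, where $L>\hat y(U)+2^r+1$, and put $\alpha=L\tau$. For $y\in[0,2^r+1]$, the number $\alpha+y$ is a subset sum of these weights iff $y$ is good. Add $s$ with weight 1, and open features with weights $1,1,2,4,\dots,2^{r-1}$. Set $t=\alpha+2^r+1$.

Suppose every $y$ is good. Then every set of open features can be completed, using $U$ alone, to weight exactly $t$. Such a completion is minimal, so Condition 3 holds.

Otherwise, choose a good $y<2^r$ such that $y+1$ is not good. Choose a set $A$ of open features that has weight $2^r-y$ and contains a feature of weight 1. Together with $s$ and a subset of $U$ of weight $\alpha+y$, it forms an explanation. Any explanation with open part $A$ has weight exactly $t$. Without $s$, this needs a subset of $U$ of weight $\alpha+y+1$, so Condition 3 fails. ∎

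## 6 Leak-Free Explanations for Two Neurons

We now show that a second neuron lets the conflict of Example 2 encode an exponentially large covering problem. The main difficulty is that an explainer must work on *every* open profile. We therefore supply extra shields, called guards, that make the other profiles servable. On the profile where all open features are true, the guards will be fully occupied elsewhere.

### 6.1 A Covering Problem

**Definition 4 (Domino Cover).** An instance consists of $N$ in binary and circuits recognizing a set of *points* $T\subseteq[0,N)$ and a nonempty set of *dominoes* $\Omega\subseteq[0,N)^2$. The domino $(c,\pi)$ has *colour* $c$ and covers the integers $\pi+1$ and $\pi+2$. A *cover* is a set of dominoes, at most one of each colour, that covers $T$.

Arkin et al. (2018) study related colour-constrained covering problems on explicit inputs. For our version, we use the NEXP-completeness of Succinct 3SAT (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Chapter 20). This is satisfiability of a 3CNF with $2^h$ variables and $2^h$ clauses, given by a circuit that outputs clause $j$ on input $j$.

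**Lemma 4.** *Domino Cover is NEXP-hard.*

**Proof.** For each literal $\ell<2^{h+1}$, take a complete binary tree with nodes $1\le i<2^{h+1}$, where the children of $i$ are $2i$ and $2i+1$. Number node $i$ of this tree $\ell2^{h+1}+i$, and number clause $j$ as $2^{2h+2}+j$. The object numbered $e$ becomes the point $3\lfloor e/2\rfloor+(e\bmod2)+2$. With this spacing, a domino can cover any one point alone, or exactly two siblings.

There is one colour per variable and one per node. Their dominoes are as follows.

- A variable's colour can cover the root of either of its two literals.
- A node's colour can cover that node alone.
- An internal node's colour can instead cover its two children.
- The colour of leaf $2^h+j$ in the tree of $\ell$ can instead cover clause $j$, if $\ell$ occurs in that clause.

These sets have polynomial-size circuits, with $N=2^{2h+4}$.

Given a satisfying assignment, the variable colours cover the roots of the true literals. In those trees, each colour covers its children or, where possible, its clause. In the other trees, each colour covers its own node.

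Conversely, given a cover, call a literal true if its variable's colour covers its root. No two opposite literals are true. In the tree of any other literal, induction from the root shows that every colour covers its own node. Hence every clause contains a true literal. ∎

### 6.2 Construction of the Decision Process

**Open features.** Apply Lemma 1 to the circuit for $\Omega$, with outputs $c$ and $\pi$. This gives $U,u,\tau,\hat c,\hat\pi$, with $m=|U|=2k$. Put
$$L=\hat c(U)+\hat\pi(U)+N+3,\qquad \alpha=L\tau,\qquad \beta_c=(20k+36)L+c.$$
With four new features $f,g,q_1,q_2$, let
$$Q=\{q_1,q_2\},\qquad Y=U\cup\{f\}\cup Q,\qquad V_O=Y\cup\{g\}.$$
Define two weightings of $Y$, where $W=a(U)+3$.

| | $v\in U$ | $f$ | $q_1$ | $q_2$ |
|---|---|---|---|---|
| $a$ | $Lu(v)+\hat\pi(v)$ | $2$ | $W$ | $W$ |
| $b$ | $20L+\hat c(v)$ | $13L$ | $12L$ | $11L$ |

List $Y$ as $y_1,\dots,y_n$ by nonincreasing $b$, so that $n=m+3$. For $0\le j\le n$, let $P_j=\{y_1,\dots,y_j\}$ and $t_j=b(P_j)$.

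The *level* of $A\subseteq Y$ is $\lfloor b(A)/L\rfloor$. Each member of $U$ contributes 20 to it, and $f,q_1,q_2$ contribute $13,12,11$. Thus $P_j$ has level $20j$ for $j\le m$, and the last three prefixes have levels $20m+13$, $20m+25$ and $20m+36$.

We use three facts, in which $p\in T$.

**(F1)** *The level of $A$ determines $|A\cap U|$ and $A\setminus U$.* Indeed, the subset sums $0,11,12,13,23,24,25,36$ are distinct modulo 20.

**(F2)** *A set $A\subseteq U$ satisfies $\alpha+p-2\le a(A)<\alpha+p$ iff $A=U_\omega$ for a domino $\omega$ covering $p$.* By the choice of $L$, these inequalities force $u(A)=\tau$. Moreover, $a(U_{(c,\pi)})=\alpha+\pi$.

**(F3)** *The $m-1$ members of $U$ that are heaviest under $a$ have total weight above $\alpha+p$.* Any $U_\omega$ with one more feature has size $k+1\le m-1$ and weight at least $\alpha+L$.

**Roles.** Let $I$ denote the set of true features in $Y$. Each role below has two thresholds, and accepts when
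$$6Ws+3Wg+a(I)\ge\theta_1\quad\text{and}\quad 2b(I)+g\ge\theta_2. \tag{2}$$
Since $a(Y)<3W$, this is equivalent to the last column.

| Role | $\theta_1$ | $\theta_2$ | Accepts iff |
|---|---|---|---|
| point $p\in T$ | $11W+\alpha+p$ | $0$ | $s$, $g$, and $a(I)\ge2W+\alpha+p$ |
| blocker $j\in[1,n]$ | $9W$ | $2t_j$ | $s$, $g$, and $b(I)\ge t_j$ |
| colour $c\in[0,N)$ | $0$ | $2\beta_c+1$ | $b(I)>\beta_c$, or both $g$ and $b(I)=\beta_c$ |
| guard $j\in[0,n)$ | $3W$ | $2t_j+2$ | $s\vee g$, and $b(I)>t_j$ |
| spare $j\in[0,n)$ | $0$ | $2t_j+2$ | $b(I)>t_j$ |

Because $a(Y\setminus Q)<W$, the inequality for a point means that $Q\subseteq I$ and $a(I\setminus Q)\ge\alpha+p$.

**Private features.** Apply Lemma 1 to a circuit that accepts one name for each role and outputs its thresholds. This gives features $Z$ and data $u',\tau',\hat\theta_1,\hat\theta_2$. Set $V_P=Z\cup\{s\}$ and $K=12W+2b(Y)+2$. Writing $z$ for the set of true features in $Z$, let $\Delta$ be the conjunction of
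$$
\begin{aligned}
6Ws+3Wg+a(I)-\hat\theta_1(z)+K\,(u'(z)-\tau')&\ge0,\\
2b(I)+g-\hat\theta_2(z)-K\,(u'(z)-\tau')&\ge0.
\end{aligned}
$$
The construction takes polynomial time. If $u'(z)\ne\tau'$, one inequality fails. Otherwise $z$ encodes a role and the inequalities reduce to (2). Each role has exactly one encoding, and $\Delta$ is nondecreasing in $s$.

**Messages.** Flipping one feature of $Z$ destroys an encoding. An explanation of an acceptance therefore consists of all the literals on $Z$ and a minimal true set of the role's monotone condition.

When $g$ is true, the critical individuals are the accepted points and blockers. Their messages contain $g$, so spares cannot serve them. Here "guard" and "colour" refer to the non-sensitive individuals with these roles. The relevant messages are $\{g\}\cup A$, where $A\subseteq I$ satisfies
$$
\begin{array}{ll}
\text{point }p: & A\in\mathrm{Min}_a(2W+\alpha+p),\\
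\text{blocker }j: & A\in\mathrm{Min}_b(t_j),\\
\text{guard }j: & A\in\mathrm{Min}_b(t_j+1),\\
\text{colour }c: & b(A)=\beta_c.
\end{array}
$$
We identify such a message with $A$.

### 6.3 From Covers to Leak-Free Explainers

The *full profile* is the one in which all open features are true.

**Lemma 5.** *Every other open profile is servable.*

**Proof.** Selections that we do not specify are arbitrary.

*Case 1: $g$ is false.* The critical individuals are the accepted sensitive individuals with a guard role. Such an individual with index $j$ has the same messages as the non-sensitive spare $j$, which therefore serves it.

*Case 2: $g$ is true and $Q\not\subseteq I$.* Only blockers are critical. Sort $I$ by nonincreasing $b$. For $t\le b(I)$, let $B(t)$ be the shortest prefix of weight at least $t$, which lies in $\mathrm{Min}_b(t)$. Each accepted guard $j$ selects $B(t_j+1)$.

Let blocker $j$ be accepted, and put $B=B(t_j)$. If $b(B)>t_j$, then $j<n$ and guard $j$ has selected $B$. If $b(B)=t_j$, then $|B|=j$ by (F1). Its proper prefixes then weigh at most $t_{j-1}$, so guard $j-1$ has selected $B$.

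*Case 3: $g$ is true and $Q\subseteq I\ne Y$.* Let $r=|I\cap U|$. Sort $I\cap U$ by nonincreasing $a$, and let $A_i$ be its prefix of size $i$.

For $0\le i\le\min(r,m-1)$, the set $Q\cup A_i$ has level $20(i+1)+3$. Deleting any member leaves a level below $20(i+1)$. The set is therefore a message of both guard $i+1$ and blocker $i+1$, and we let this guard select it. As $I$ has level at most $20r+36$, this serves every accepted blocker $j\le m$.

Since $I$ omits $f$ or a member of $U$, its level is at most $20m+23$. Blockers $m+2$ and $m+3$ are thus rejected. If blocker $m+1$ is accepted, then $b(I)>t_{m+1}$, because equality would contradict (F1). Deleting any member of $I$ leaves a level of at most $20m+12$. So guard $m+1$ can select $I$ and serve this blocker.

Finally, let point $p$ be accepted. If $a(I\cap U)\ge\alpha+p$, take the least $i$ with $a(A_i)\ge\alpha+p$. By (F3), $i\le m-1$. Then $Q\cup A_i$ is a message of $p$, and guard $i+1$ has selected it.

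Otherwise $f\in I$, and (F2) gives $I\cap U=U_\omega$ for a domino $\omega$ of some colour $c$. The feature $f$ is necessary and is the lightest under $a$, so $I$ is a message of $p$. Since $b(I)=\beta_c$, colour $c$ can select $I$, which serves all such points at once. ∎

**Lemma 6.** *The full profile is servable iff the domino instance has a cover.*

**Proof.** (⇐) Guard $j-1$ selects $P_j$, which serves blocker $j$. For each domino $\omega$ in the cover, its colour selects $Q\cup\{f\}\cup U_\omega$. By (F2), this serves the points that $\omega$ covers.

(⇒) Fix a selection that serves every critical individual.

*No colour serves a blocker.* A set of weight $\beta_c$ has level $20k+36$, so it contains $q_2$ by (F1). Deleting $q_2$ leaves level $20k+25$. If the set were in $\mathrm{Min}_b(t_j)$, the level of $P_j$ would lie in $[20k+25,20k+36]$. But that level is either a multiple of 20 or greater than $20m\ge20k+40$.

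*Guard $j-1$ serves blocker $j$, for every $j$.* A set whose members all weigh more than $b(y_{i+1})$ is contained in $P_i$, and so weighs at most $t_i$. This has two consequences.

- No message serves two blockers $i<j$. Its members would all weigh more than $t_j-t_i\ge b(y_{i+1})$, although its total is at least $t_j$.
- Guard $i$ cannot serve a blocker $j\ge i+2$. The members of the message would all weigh at least $t_j-t_i>b(y_{i+1})$, giving the same contradiction.

Thus blocker $n$ needs guard $n-1$, which serves no other blocker. Downward induction proves the claim.

*No guard serves a point.* Every member of the set selected by guard $j-1$ weighs at least $t_j-t_{j-1}=b(y_j)$. A message of a point contains $q_2=y_n$, which is strictly the lightest feature under $b$. So $j=n$, and the selected set is $Y$. By (F3), $Y$ is not minimal for any point.

Hence each point $p$ is served by some colour $c$. By (F1), the selected set is $Q\cup\{f\}\cup A$, with $A\subseteq U$, $|A|=k$ and $\hat c(A)=c$. Since this set is minimal for $p$,
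$$\alpha+p-2\le a(A)<\alpha+p.$$
By (F2), $A$ encodes a domino of colour $c$ covering $p$. Each colour selects one message, so these dominoes form a cover. ∎

### 6.4 Computational Complexity

**Theorem 4.** *Deciding whether a Boolean circuit admits a deterministic leak-free explainer is NEXP-complete. It remains so for conjunctions of two linear classifiers with binary-encoded weights, even when they pass the audit and admit a randomized leak-free explainer.*

**Proof.** For membership, guess an explanation for every individual, and check validity, minimality and Definition 2 by enumeration. Hardness follows from Lemmas 3–6.

It remains to verify the condition of Lemma 2 for the constructed model. Lemma 3 handles non-critical individuals, and Lemma 5 handles all profiles but the full one. In the full profile, blocker $j$ shares $P_j$ with guard $j-1$. By (F3), each point has a message $Q\cup A_i$ with $i\le m-1$, as in Case 3, and shares it with guard $i+1$. In particular, every sensitive individual has a shield. ∎

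Since NP $\ne$ NEXP, this problem has no polynomial-time many-one reduction to SAT. It has none to quantified Boolean formulas unless PSPACE $=$ NEXP.

Hardness of recognition does not by itself exclude a good rule, as Theorems 2 and 3 show. Call a deterministic algorithm a *universal rule* for a class if it maps each model and individual to an explanation, and is leak-free on every model that has a deterministic leak-free explainer. Algorithm 1 is a universal rule for one neuron.

**Corollary 1.** *Every language in EXP can be decided in polynomial time with one call to any universal rule for conjunctions of two linear classifiers with binary-encoded weights. Hence no such rule runs in polynomial time.*

**Proof.** Encode the tableau of a deterministic exponential-time computation as a succinct 3CNF, without requiring acceptance. The formula is satisfiable, and a designated variable $v$ records the answer in every satisfying assignment. Apply our reductions. The resulting model has a deterministic leak-free explainer, so the rule is leak-free on it.

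By the proof of Lemma 6, the rule's messages on the full profile yield a cover. By the proof of Lemma 4, the true literals of this cover satisfy every clause. They must therefore include the correct literal of $v$. Call the rule on the non-sensitive individual with the full profile whose role is the colour of $v$. Its message encodes the domino covering the root of that literal, and so reveals the answer. The last claim follows from P $\ne$ EXP. ∎

## 7 Discussion

### 7.1 Where the Difficulty Lies

The table summarizes the complexity of deciding whether a leak-free explainer exists.

| Decision process | Randomized | Deterministic |
|---|---|---|
| One neuron | $\Pi_2^P$-complete | $\Pi_2^P$-complete |
| Conjunction of two neurons | in $\Pi_3^P$ | NEXP-complete |
| Boolean circuit | $\Pi_3^P$-complete | NEXP-complete |

The individual queried in Corollary 1 is accepted. For such an individual, validity can be tested on each neuron separately, so finding *some* explanation is easy. The difficulty comes entirely from choosing the one that other individuals need.

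### 7.2 Limitations and Future Work

Like the original audit, our criterion treats every feature combination as possible and excludes only inferences made with certainty. It does not bound the observer's posterior probability. We also require explanations to be minimal. Without this requirement, one could publish the whole open profile, and the audit alone would suffice.

The lower bounds for neurons use exponentially large weights. We leave open the case of two neurons with small weights, as well as the exact complexity of the randomized problem for two neurons.

## 8 Conclusion

A decision can protect a sensitive literal while every redacted explanation of it gives that literal away. For linear classifiers, one deletion order avoids this whenever it can be avoided. For two neurons with binary-encoded weights, deciding whether deterministic protection is possible is NEXP-complete, and no polynomial-time universal rule exists. An audit of a system that publishes explanations should therefore cover the explainer as well as the model.
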